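# Message Complexity of Decentralized Personalized Federated Learning: Lower Bounds and an Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized federated learning with $\mu$-strongly convex, $L$-smooth losses and a graph Laplacian penalty of weight $\lambda$. On a bounded-degree network with $\mu\le\lambda\le L$, methods that are optimal in communication rounds make every device send about $\sqrt{\lambda/\mu}$ vectors. We show that most of this traffic is unnecessary. If the network has at least $\lambda/\mu$ devices, then $\widetilde O((\lambda/\mu)^{1/4})$ vectors per device suffice on average. On grids and expanders, polylogarithmically many suffice. In general, the cost is governed by the diagonal of the network's Green's function. Up to logarithms, our lower bounds match the algorithm on every vertex-transitive graph of bounded degree in this regime, and in the worst case over bounded-degree graphs for all $\lambda$. On expanders, no deterministic method achieves the improvement.

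## 1. Introduction

Distributed training usually asks $n$ devices to agree on one minimizer of their total loss,

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x).\tag{1}$$

In federated learning the devices may hold very different data, and one model may suit none of them. Personalized federated learning (PFL) gives each device its own model and penalizes disagreement between neighbors:

$$\min_{x=(x_1,\dots,x_n)}\ \sum_{i=1}^n f_i(x_i)+\frac\lambda2\langle x,Wx\rangle .\tag{2}$$

Here $W$ is the Laplacian of the communication graph. Sadiev et al. [12] showed that the worst-case number of communication rounds for (2) is

$$\widetilde\Theta\Big(\min\Big\{\sqrt{\lambda\lambda_{\max}(W)/\mu},\ \sqrt{\chi L/\mu}\Big\}\Big),\qquad \chi=\frac{\lambda_{\max}(W)}{\lambda^+_{\min}(W)}.\tag{3}$$

Their algorithm uses every link in every round, but their lower bound does not force this. It follows one front of information along a path, and the other links could stay silent. For a device with a battery or a metered connection, the cost is the number of vectors sent. We ask how many are needed.

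The answer depends on

$$M=\mu I+\lambda W,\qquad R_i=(M^{-1})_{ii},\qquad R=\max_iR_i .$$

The number of rounds is controlled by $\|M^{-1}\|=1/\mu$. The number of messages is controlled by the diagonal of $M^{-1}$, which is much smaller on a large connected graph.

### 1.1. Brief literature review

**Rounds.** Optimal round complexities are known for problem (1) [13], for centralized PFL [6], and for problem (2) [12]. The lower bounds split Nesterov's chain function [11] between groups of devices, as in [2]. We use this idea too.

**Messages.** Asynchronous methods for (1) count link activations [8, 10], and their bounds per device are of order at least $\sqrt{L/\mu}$. Token methods [7] save messages for (1) by working sequentially. Randomized coordinate descent has been applied to graph-regularized models [3]. We know of no earlier method for (2) that improves on $\sqrt{\lambda/\mu}$ messages per device on general bounded-degree graphs with $\lambda\le L$.

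**Finite sums.** The term $\sqrt{\lambda/(n\mu)}$ below is the analogue of the accelerated finite-sum rate. We borrow the accelerated outer loop with a dual coordinate inner loop from [14] and direct sums of hard instances from [9]. Our deterministic adversary follows the idea of [17].

**Preconditioning.** Our preconditioner is of additive multilevel type [4]. Its construction uses level sets of PageRank vectors [1] and leverage score sampling [15].

### 1.2. Our contribution

**Lower bounds.** We bound the number of messages from below on every graph, for randomized algorithms. We also give a stronger bound for deterministic algorithms on expanders.

**Optimal algorithm.** We give a first-order method that matches the randomized bounds in the cases listed in Corollary 5. Its main ingredient is a coordinate descent whose active device moves only a short distance on average between updates. Temporary proximal penalties give it, up to logarithms, the convergence guarantee of independent sampling.

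| Network | Method of [12] | Lower | Upper |
|---|---|---|---|
| any | $\sqrt{\lambda/\mu}$ | $\frac1n\sum_i\sqrt{\lambda R_i}$ | $1+\sqrt{\lambda R}$ |
| path (worst case) | $\sqrt{\lambda/\mu}$ | $(\lambda/\mu)^{1/4}+\sqrt{\lambda/(n\mu)}$ | the same |
| grid, expander | $\sqrt{\lambda/\mu}$ | $\sqrt{\lambda/(n\mu)}$ | $1+\sqrt{\lambda/(n\mu)}$ |
| expander, deterministic | $\sqrt{\lambda/\mu}$ | $\sqrt{\lambda/\mu}$ | the same |

Table 1: Average number of messages per device, up to logarithms, for bounded degree and $\mu\le\lambda\le L$.

The algorithm is sequential, so it saves traffic at the expense of latency. We treat unweighted Laplacians. For a particular graph, a gap can remain when the degrees are large, the $R_i$ are very unequal, or $\lambda\gg L$.

## 2. Main results

Matrices of size $n\times n$ act on the device index, and $\|x\|_A^2=\langle x,Ax\rangle$. For a set $T$ of devices, $v_T$ is $v$ with the entries outside $T$ set to zero. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $L/\mu$, $1+\lambda/\mu$ and $1/\varepsilon$.

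**Assumption 1** *Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\lambda>0$.*

**Assumption 2** *$W$ is the Laplacian of a connected unweighted graph on $V=\{1,\dots,n\}$, $n\ge2$, with maximum degree $\Delta$.*

An *$\varepsilon$-solution* is an output $x$ with $\mathbb E\|x-x^*\|^2\le\varepsilon\|x^*\|^2$, where $x^*$ solves (2). Put $\gamma=\min\{\lambda,\sqrt{\lambda L}\}$ and

$$N=\sqrt{\min\{1+\gamma R,\ L/\mu\}},\qquad N_*=\frac1n\sum_i\sqrt{\min\{\lambda,L\}R_i},$$

$$N_0=\sqrt{\min\Big\{1+\sqrt{\min\{\lambda,L\}/\mu}+\frac{\gamma}{n\mu},\ \frac L\mu\Big\}} .$$

### 2.1. Lower bounds

We use the span model of [12], but charge for each message separately.

**Assumption 3** *Each device has a linear subspace as its memory, initially $\{0\}$. A local step at $i$ adds $\nabla f_i(x)$ for some $x$ in its memory. A message adds one vector from the memory of a device to that of a neighbor. Each device outputs a vector from its memory. All choices may depend on the graph, on $\lambda,\mu,L,\varepsilon$, on everything observed so far, and on shared random bits.*

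**Theorem 1** *Let $L\ge2\mu$ and $\varepsilon\le1/2$, and let the models lie in $\ell_2$.*

*(a) On every graph with $N_*\ge C$, there are quadratic losses for which any algorithm satisfying Assumption 3 needs at least $c\,nN_*\log(1/\varepsilon)$ messages in expectation to find an $\varepsilon$-solution.*

*(b) On the path, the same holds with $N_0$ in place of $N_*$.*

**Theorem 2** *Let $n\ge4$ and $\rho=\min\{\lambda\lambda^+_{\min}(W),L\}\ge C\mu$. For every deterministic algorithm satisfying Assumption 3, there are quadratic losses on which it needs at least $c\,n\sqrt{\rho/\mu}$ messages to find a $\frac14$-solution.*

### 2.2. Optimal algorithm

Define

$$h_i=f_i-\tfrac\mu2\|\cdot\|^2,\qquad \psi_i=h_i^*-\tfrac1{4L}\|\cdot\|^2,\qquad S=\big(M^{-1}+\tfrac1{2L}I\big)^{-1}.$$

Each $\psi_i$ is $\frac1{2L}$-strongly convex. The algorithm minimizes

$$P(z)=\sum_i\psi_i^*(z_i)+\tfrac12\|z\|_S^2$$

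and recovers $x^*$ from the minimizer. It evaluates only gradients of the $f_i$.

A *hierarchy* is a rooted tree whose nodes are sets of devices. The root is $V$, the children of a node partition it, and the leaves are singletons. A node may have a single child. The root has depth 1, and $D$ denotes the maximum depth. Given a hierarchy with rates $\nu_T\ge4D$, Algorithm 1 decreases a function

$$\Phi(y)=\sum_i g_i(y_i)+\tfrac12\|y\|_Q^2,\tag{4}$$

where $Q\succ0$ and the $g_i$ are closed, proper and convex.

---

**Algorithm 1:** $\mathrm{Visit}(T,\Psi)$, acting on the current point $y$.

1. If $T$ is a leaf $\{i\}$, change $y_i$ to obtain at least half of the largest possible decrease of $\Psi$. Return.
2. Otherwise, let $y^0$ be the current point and put $\Psi'=\Psi+\frac12\|\cdot-y^0\|_Q^2$.
3. Put $Z=\nu_T-1+\sum_{U\text{ child of }T}\nu_U$. Repeatedly make one independent draw:
   - with probability $(\nu_T-1)/Z$, return;
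   - with probability $\nu_U/Z$, call $\mathrm{Visit}(U,\Psi')$ for the child $U$.

---

The order of visits does not depend on the losses, so every device can generate it from the shared random bits. The following objects depend only on the graph and on $\lambda,\mu,L$, and are fixed in advance.

**Proposition 3** *There are a hierarchy with $D=\widetilde O(1)$, rates $\nu_T\ge4D$, and a matrix $Q$ such that:*

1. *$Q\preceq S^{-1}\preceq\sigma Q$ with $\sigma=\widetilde O(N^2)$.*
2. *For every $v$,*
$$\sum_T\frac{\|v_T\|_Q^2}{\nu_T}\le\frac{\|v\|_Q^2}{6D^2}.\tag{5}$$
3. *A visit to $T$, excluding its subcalls, costs at most $m_T$ messages, where $\sum_T\nu_Tm_T=\widetilde O(n\Delta)$. Initializing Algorithm 1 and multiplying by $Q$ each cost $\widetilde O(n\Delta)$ messages. Multiplying by $S$ to relative accuracy $\delta$ costs $\widetilde O(n\Delta\log(1/\delta))$.*
4. *The rates of the leaves sum to $\widetilde O(n\Delta)$, and $LQ_{ii}=\widetilde O(1+L/(\lambda+\mu))$.*

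---

**Algorithm 2:** Outer loop, with accuracy parameter $\delta$.

Set $\alpha=\sigma^{-1/2}$ and $z=v=0$. Repeat $\widetilde O(1/\alpha)$ times:

1. Set $w=(z+\alpha v)/(1+\alpha)$ and compute $s\approx Sw$ to relative accuracy $\delta$.
2. In (4), take $g_i(y_i)=\psi_i(y_i-s_i)-\langle y_i,w_i\rangle$. Start from $y_i=s_i+\nabla h_i(0)$.
3. Call $\mathrm{Visit}(V,\Phi)$ at the root $\lceil\nu_V\ln(1/\delta)\rceil$ times.
4. Set $z^+=w-Qy$, then $v=z+(z^+-z)/\alpha$, then $z=z^+$.

Output $z-Sz/(2L)$, with $Sz$ computed to relative accuracy $\delta$.

---

**Theorem 4** *Under Assumptions 1 and 2, Algorithm 2 with a suitable $\delta$ satisfies Assumption 3 and finds an $\varepsilon$-solution of (2). In expectation it uses a total of*

$$\widetilde O(n\Delta N)\ \text{messages}\qquad\text{and}\qquad\widetilde O\Big(n\Delta N\sqrt{1+\tfrac L{\lambda+\mu}}\Big)\ \text{gradient evaluations}.$$

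**Corollary 5** *Let the degrees be bounded. With the lower bounds subject to the conditions of Theorem 1, the following hold.*

*(a) On every vertex-transitive graph, for $\lambda\le L$, the message complexity is*
$$\widetilde\Theta\Bigg(n\sqrt{\frac1n\sum_{k=1}^n\frac{\lambda}{\mu+\lambda\lambda_k(W)}}\Bigg).$$

*(b) For all $\lambda$, the worst-case message complexity over graphs with $n$ devices is $\widetilde\Theta(nN_0)$.*

*(c) On expanders, and on grids with equal sides in dimension at least two, $\widetilde O(n+\sqrt{n\lambda/\mu})$ messages suffice.*

Part (a) says that passing from rounds to messages replaces the smallest eigenvalue of $M$ by the harmonic mean of its eigenvalues.

## Appendix A. Proof of Theorem 1

Let $X_k$ be the span of the first $k$ coordinate vectors. Put $\ell=L-\mu\ge L/2$ and $\Sigma=M^{-1}+I/\ell$. For $x\in\mathbb R^n$ define

$$|x|^2=\langle x,\Sigma^{-1}x\rangle=\min_v\big\{\|v\|_M^2+\ell\|x-v\|^2\big\}.\tag{6}$$

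For $B\subset V$, let $J_B$ change the signs of the entries in $B$, and put $\Gamma_B=\max_{x\ne0}|J_Bx|^2/|x|^2\ge1$.

**Lemma 6** *Let $\mathcal B$ be a family of sets such that each link crosses the boundary of at most two of them. There are quadratic losses for which the expected number of messages needed for an $\varepsilon$-solution is at least*

$$\tfrac18\ln(1/\varepsilon)\sum_{B\in\mathcal B}\big(\sqrt{\Gamma_B}-1\big)-|\mathcal B|.$$

**Proof** Discard the sets with $\Gamma_B=1$. Fix $B$, and write

$$\Gamma=\Gamma_B,\qquad q=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad u=\frac{q+q^{-1}}2=\frac{\Gamma+1}{\Gamma-1}.$$

By inversion, $\Gamma$ is also the least number with $J_B\Sigma J_B\preceq\Gamma\Sigma$. Hence $J_B\Sigma J_B\eta=\Gamma\Sigma\eta$ for some $\eta\ne0$. Split $\Sigma=\Sigma_{\rm d}+\Sigma_{\rm o}$ into its diagonal and off-diagonal blocks for the partition $(B,V\setminus B)$. The equation becomes

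$$\Sigma_{\rm d}\eta+u\Sigma_{\rm o}\eta=0.\tag{7}$$

Put $v_0=e_1/\sqrt2$ and $v_j=(e_j+e_{j+1})/\sqrt2$ for $j\ge1$. Devices in $B$ own the even indices $j\ge0$, and the others own the odd ones. Set

$$h_i(x)=\mathbf 1_{i\in B}\,\eta_i\langle v_0,x\rangle+\frac\ell2\sum_{j\ge1\text{ owned by }i}\langle v_j,x\rangle^2 .$$

The vectors in the sum are orthonormal, so $f_i=h_i+\frac\mu2\|\cdot\|^2$ satisfies Assumption 1.

Let $y_i=\eta_i\sum_{j\text{ owned by }i}q^jv_j$ and $x^*=-M^{-1}y$. Since $\langle v_j,v_{j+1}\rangle=1/2$, equation (7) gives $\langle v_j,x_i^*\rangle=q^j\eta_i/\ell$ for each $j\ge1$ owned by $i$. Thus $\nabla h_i(x_i^*)=y_i$, and $x^*$ solves (2). Coordinate $k+2$ of $x^*$ is $q^2$ times coordinate $k$.

Local steps in $B$ preserve $X_k$ for odd $k$, and local steps outside $B$ preserve it for even $k$. After $t$ messages across the boundary of $B$, all memories therefore lie in $X_{t+1}$. The squared error is then at least $q^{2(t+2)}\|x^*\|^2$.

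Now take the direct sum of these instances over $B\in\mathcal B$. Scale the linear terms so that the solution in block $B$ has squared norm

$$a_B=1/\ln(1/q_B)\ge(\sqrt{\Gamma_B}-1)/2.$$

If $t_B$ messages cross the boundary of $B$, Jensen's inequality gives

$$\varepsilon\ge\mathbb E\,\frac{\sum_Ba_Be^{-2(t_B+2)/a_B}}{\sum_Ba_B}\ge\exp\Big(-\frac{2\sum_B(\mathbb Et_B+2)}{\sum_Ba_B}\Big).$$

Finally, $\sum_Bt_B$ is at most twice the number of messages. ∎

**Part (a).** Take all singletons. Testing with $x=\Sigma e_i$ gives

$$\Gamma_{\{i\}}\ge4\Sigma_{ii}|e_i|^2-3\ge\Sigma_{ii}|e_i|^2,$$

because $\Sigma_{ii}|e_i|^2\ge1$. Keep in (6) only the terms of one link at $i$ and of its two endpoints. This gives $|e_i|^2\ge(2/\ell+1/\lambda)^{-1}\ge\min\{\lambda,L\}/5$. Since $\Sigma_{ii}\ge R_i$, Lemma 6 proves (a).

**Part (b).** The condition $N_0\ge C$ forces $\lambda\ge\mu$. Take the initial segments $B$ with $n/4\le|B|\le3n/4$. There are at least $(n-1)/2$ of them.

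Let $b=\min\{\lceil n/4\rceil,\lceil\sqrt{\lambda/L}\rceil\}$. Suppose $x=1$ on the $b$ devices on each side of the boundary of $B$. On these $2b$ devices, $J_Bx$ has squared distance $2b$ from the constants. Any $v$ has squared distance at most $(2b)^2\|v\|_W^2$ from the constants there. Hence

$$2b\le8b^2\|v\|_W^2+2\|J_Bx-v\|^2 .$$

By (6), $|J_Bx|^2\ge c\min\{\lambda/b,Lb\}\ge c\min\{\gamma,nL\}$.

The choice $x\equiv1$ has $|x|^2\le n\mu$. Letting $x$ fall linearly to zero over $\lceil\sqrt{\lambda/\mu}\rceil$ further steps on each side, as far as the path extends, gives $|x|^2\le\|x\|_M^2\le C\sqrt{\lambda\mu}$. Therefore

$$\Gamma_B\ge\frac{c\min\{\gamma,nL\}}{\min\{n\mu,\sqrt{\lambda\mu}\}}\ge cN_0^2,$$

and Lemma 6 proves (b). ∎

## Appendix B. Proof of Theorem 2

Let $a=\lfloor n/4\rfloor$, and let $d$ be the largest even integer below $c_0\sqrt{\rho/\mu}$, for a small constant $c_0$. Given sets $A_1,\dots,A_{d-1}$ of size $a$ with $A_j\cap A_{j+1}=\emptyset$, put

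$$f_i(x)=\frac\mu2\|x\|^2-x[1]+\frac{L-\mu}4\sum_{j:\,i\in A_j}(x[j]-x[j+1])^2 .$$

These losses satisfy Assumption 1.

**The solution is nearly constant.** Write the Hessian of (2) as $\mu I+\mathcal L$. For $u\in\mathbb R^{nd}$, let $m_j$ be the mean of coordinate $j$ over the devices. The spectral gap of $W$ gives

$$\sum_{i,j}(u_i[j]-m_j)^2\le\|u\|_{\mathcal L}^2/\rho.$$

Comparing $m_j-m_{j+1}$ with $u_i[j]-u_i[j+1]$ for $i\in A_j$ then gives

$$n\sum_j(m_j-m_{j+1})^2\le C\|u\|_{\mathcal L}^2/\rho.$$

If the entries of $u$ sum to zero, it follows that

$$nm_1^2\le Cd\|u\|_{\mathcal L}^2/\rho,\qquad\|u\|^2\le Cd^2\|u\|_{\mathcal L}^2/\rho .$$

Let $\bar x$ have all entries $1/(\mu d)$, and take $u=x^*-\bar x$. The optimality equation shows that the entries of $u$ sum to zero and that $\|u\|_{\mathcal L}^2\le nm_1$. Thus $\|u\|^2\le Cnd^3/\rho^2$. For small $c_0$, this is at most $\|\bar x\|^2/100$. So an output with all $x_i\in X_{d/2}$ has error greater than $\|x^*\|/2$.

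**The adversary.** Fix $A_1$, and divide the execution into phases $j=2,3,\dots$ of $a$ messages each. In phase $j$, call a device *informed* if it lies in $A_{j-1}$ or has received a message during the phase. At the end of the phase at most $2a$ devices are informed. Choose $A_j$ among the others.

By induction, during phase $j$ informed devices have memory in $X_j$, and the others have memory in $X_{j-1}$. All gradients returned in the phase are determined by $A_1,\dots,A_{j-1}$, so the adversary's answers are consistent. If the algorithm stops, complete the sequence of sets by the same rule. Leaving $X_{d/2}$ takes at least $a(d/2-1)$ messages. ∎

## Appendix C. Proof of Theorem 4

### C.1. Convergence of Algorithm 1

**Lemma 7** *Assume (5) and $\nu_T\ge4D$. One call $\mathrm{Visit}(V,\Phi)$ multiplies $\Phi(y)-\min\Phi$ by at most $1-1/\nu_V$ in expectation. It visits $T$ at most $2\nu_T/\nu_V$ times in expectation.*

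**Proof** A visit to $T$ calls a child $U$ an expected $\nu_U/(\nu_T-1)$ times. Since $(1-\frac1{4D})^{-D}\le2$, the second claim follows.

For the first claim, write $|\cdot|=\|\cdot\|_Q$. Let $y^*$ minimize $\Phi$, and put $e=y-y^*$. At a node $T$ of depth $k$, we have $\Psi=\sum_ig_i+q$ with $q$ quadratic and $\nabla^2q=kQ$. Define

$$G_T^\Psi(y)=\sum_{i\in T}\big(g_i(y_i)-g_i(y_i^*)\big)+\langle\nabla q(y),e_T\rangle,\qquad \mathcal E_T(e)=\sum_{U}\frac{|e_U|^2}{\nu_U},$$

where $U$ runs over the subtree of $T$, including $T$. Put $\beta_k=D^2(1+1/D)^{D-k}\in[D^2,3D^2]$.

Let $\mathcal D_T$ be the decrease of $\Psi$ during a visit that starts at $y^0$, and put $e^0=y^0-y^*$. We prove from the leaves upward that $\mathcal D_T\ge0$ and

$$\nu_T\,\mathbb E\mathcal D_T\ \ge\ G_T^\Psi(y^0)-\beta_k\mathcal E_T(e^0).\tag{8}$$

*Leaf.* By convexity, the move $y^0\mapsto y^0-te_T^0$ with $t\in[0,1]$ decreases $\Psi$ by at least $tG_T^\Psi(y^0)-\frac{kt^2}2|e_T^0|^2$. Take $t=2/\nu_T$. The algorithm gains at least half as much, which gives (8).

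*Internal node.* Denote the right side of (8) by $G$. At a moment between subcalls, put $u=y-y^0$ and $X=\Psi'(y^0)-\Psi'(y)\ge0$. The vector $u$ is supported on $T$. Expanding the quadratic gives

$$\sum_{U\text{ child}}G_U^{\Psi'}(y)=G_T^\Psi(y^0)-X+\frac{k+1}2|u|^2+(k+1)\langle u,Qe_T^0\rangle .$$

Since $k+1\le D$, the last term is at least $-\frac{\nu_T}4|u|^2-D^2|e_T^0|^2/\nu_T$. By Young's inequality and (5),

$$\beta_{k+1}\sum_{U\text{ child}}\mathcal E_U(e^0+u)\le\beta_k\sum_{U\text{ child}}\mathcal E_U(e^0)+\frac{1+D}2|u|^2 .$$

Now $(1+D)/2\le\nu_T/4$ and $D^2\le\beta_k$. The induction hypothesis therefore yields

$$\sum_{U\text{ child}}\nu_U\,\mathbb E[\mathcal D_U\mid y]\ \ge\ G-X-\frac{\nu_T}2|u|^2 .\tag{9}$$

Let $(X_j,u_j)$ be the values after $j$ subcalls in a version of the loop that never returns. They are bounded, because $\Psi'$ is strongly convex and does not increase. The actual number $K$ of subcalls is geometric and independent of this sequence, and $\Pr(K=j)=\Pr(K\ge j)(\nu_T-1)/Z$. By (9),

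$$\mathbb EX_K\ge\sum_{j\ge0}\frac{\Pr(K\ge j)}Z\,\mathbb E\Big[G-X_j-\frac{\nu_T}2|u_j|^2\Big]=\frac{\mathbb E\big[G-X_K-\frac{\nu_T}2|u_K|^2\big]}{\nu_T-1}.$$

Since $\mathcal D_T=X_K+\frac12|u_K|^2$, this is (8).

At the root, $G_V^\Phi(y^0)=\Phi(y^0)-\Phi(y^*)+\frac12|e^0|^2$. By (5), $\beta_1\mathcal E_V(e^0)\le\frac12|e^0|^2$. The first claim follows. ∎

### C.2. Localized functions

Put $\omega=\min\{L,\lambda\Delta\}$. We have $S=2LI-4L^2(2LI+M)^{-1}$, and the inverse on the right is entrywise nonnegative. Thus $S=\mu'I+W_S$, where $\mu'\in[2\mu/3,\mu]$ and $W_S$ is a Laplacian with weights $s_{ij}\ge0$. Comparing eigenvalues gives

$$W_S\preceq\lambda W,\qquad W_S\preceq2\omega I,\qquad S\preceq M .$$

Define

$$\operatorname{cut}(A)=\sum_{i\in A,\ j\notin A}\big(s_{ij}+\gamma\,\mathbf 1_{ij\text{ is a link}}\big).$$

Every nonempty proper subset has $\operatorname{cut}(A)\ge\gamma$. A *scale* is an integer $k\ge1$ with $4^k\le\lambda\Delta/\mu$. Let $\bar k\ge0$ be the number of scales. All diameters below refer to distance in the communication graph.

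**Lemma 8** *There is a finite family of functions $\varphi_a:V\to[0,1]$, each with a scale, a connected set $U_a\supseteq\operatorname{supp}\varphi_a$, and a number $E_a\ge1/R$, such that:*

*(a) $\|\varphi_a\|_M^2\le E_a$, and*
$$M^{-1}\preceq\widetilde O(1)\Big(\frac I{\lambda\Delta+\mu}+\sum_a\frac{\varphi_a\varphi_a^\top}{E_a}\Big).$$

*(b) Each device lies in at least one and at most $\widetilde O(1)$ sets of each scale $k$. These sets have diameter $\widetilde O(2^k)$.*

*(c) The sets of scale $k$ satisfy $\sum_a\operatorname{cut}(U_a)=\widetilde O(n\Delta\gamma2^{-k})$.*

**Proof** Let $J=\lceil\log_2(2n(1+\lambda\Delta/\mu))\rceil$. A candidate is a triple $a=(k,v,\theta)$, where $k$ is a scale, $v\in V$ and $\theta\in\{2^{-1},\dots,2^{-J}\}$. Put

$$t=4^k/\Delta\le\lambda/\mu,\qquad u=(I+tW)^{-1}e_v,$$

$$\varphi_a=\frac{\min\{(u-\theta)_+,\theta\}}\theta,\qquad E_a=\frac\lambda{t\theta}.$$

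Discard the candidates with $\varphi_a=0$. The matrix $(I+tW)^{-1}$ is symmetric and stochastic. It is also $\preceq(\lambda/t)M^{-1}$, so its entries are at most $\lambda R/t$. Hence $E_a\ge1/R$.

*Energy.* The layer $w=\theta\varphi_a$ is a nondecreasing 1-Lipschitz function of $u$ with $0\le w\le u$. Therefore

$$\|w\|^2+t\|w\|_W^2\le\langle w,(I+tW)u\rangle=w_v\le\theta .\tag{10}$$

Since $\mu\le\lambda/t$, this gives $\|\varphi_a\|_M^2\le E_a$.

*Sets.* Let $U_a=\{u>\xi\}$, with $\xi\in[\theta/2,\theta]$ chosen to minimize the cut. Every $i\ne v$ with $u_i>0$ has a neighbor with a larger value, so $U_a$ is connected.

The spectrum of $I+tW$ lies in $[1,1+2\cdot4^k]$. Chebyshev approximation gives a polynomial in $W$ of degree $r$ within $Ce^{-cr/2^k}$ of its inverse. Hence $U_a$ lies within distance $O(2^kJ)$ of $v$.

Let $w'$ be the layer at height $\theta/2$. It has at most $2/\theta$ nonzero entries, and $\|w'\|_W^2\le\theta/(2t)$ by (10). The integral of $\operatorname{cut}(\{u>\xi\})$ over $[\theta/2,\theta]$ is the weighted total variation of $w'$. By Cauchy–Schwarz, it is at most $\sqrt{2\lambda\omega/t}+\gamma\sqrt{\Delta/t}$. Since $\lambda\omega\le\gamma^2\Delta$,

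$$\operatorname{cut}(U_a)\le5\gamma\Delta2^{-k}/\theta .\tag{11}$$

*All candidates together.* We claim that

$$M^{-1}\preceq\frac{5I}{\lambda\Delta+\mu}+\frac{16}\lambda\sum_kt_k(I+t_kW)^{-2},\qquad t_k=4^k/\Delta .$$

For an eigenvalue $x$ of $W$, put $\tau=\lambda/(\mu+\lambda x)$. If $\tau<4/\Delta$, the first term suffices. Otherwise some scale has $t_k\le\tau<4t_k$. Then $t_kx\le1$, and that scale's term suffices.

Each $u$ is the sum of its $J$ layers and a remainder of squared norm at most $2^{-J}$. Write $(I+tW)^{-2}=\sum_vuu^\top$ and apply Cauchy–Schwarz. By the choice of $J$,

$$M^{-1}\preceq CJ\,B,\qquad B=\frac I{\lambda\Delta+\mu}+\sum_a\frac{\theta}{E_a}\varphi_a\varphi_a^\top .$$

In particular, $\frac\theta{E_a}\varphi_a^\top B^{-1}\varphi_a\le CJ\theta$.

*Sampling.* Keep each candidate independently with probability $p_a=\min\{1,\Lambda\theta\}$, where $\Lambda=C'J^2$ and $C'$ is large.

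We use the matrix Chernoff bound [16, Theorem 1.1]. If independent positive semidefinite $n\times n$ matrices have norms at most $b$ and expectations summing to $I$, then their sum is $\succeq I/2$ except with probability $ne^{-1/(8b)}$.

Divide the kept terms of $B$ by $p_a$ and conjugate by $B^{-1/2}$. Split the deterministic terms into small pieces. The bound applies with $b=CJ/\Lambda$. Since $\theta/p_a\le1$, part (a) holds with probability at least $0.9$.

Fix a device $i$ and a scale. The values $u_i$ sum to one over $v$, so the expected number of kept sets containing $i$ is at most $4\Lambda$. The heights $\theta$ of the candidates with $\varphi_a(i)>0$ sum to at least $1-n2^{-J}\ge1/2$. So $i$ is uncovered with probability at most $e^{-\Lambda/2}$. The scalar Chernoff bound and a union bound give (b) with probability at least $0.9$.

By (11), the expected sum of $2^k\operatorname{cut}(U_a)$ over all kept candidates is $\widetilde O(n\Delta\gamma)$. Markov's inequality gives (c) with probability at least $0.9$. Some outcome satisfies all three parts. ∎

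We also need a reverse inequality. Let $A\succ0$ be a Laplacian with nonnegative weights plus a nonnegative diagonal. Suppose that vectors $\zeta$ satisfy $r_\zeta\|\zeta\|_A^2\le1$, and that at most $p$ of them are nonzero at any device. Then

$$\sum_\zeta r_\zeta\,\zeta\zeta^\top\preceq2p\,A^{-1}.\tag{12}$$

Indeed, Cauchy–Schwarz on each edge and vertex gives $\|\sum_\zeta z_\zeta\sqrt{r_\zeta}\,\zeta\|_A^2\le2p\|z\|^2$, which is equivalent to (12).

### C.3. Proof of Proposition 3

Level 0 of the hierarchy consists of the singletons. For $1\le k\le\bar k$, two devices share a node of level $k$ when they belong to the same sets $U_a$ of all scales $\ge k$. The root has level $\bar k+1$, so $D=\bar k+2$.

By Lemma 8, a node of level $k\le\bar k$ has diameter $\widetilde O(2^k)$, and

$$\sum_{T\text{ of level }k}\operatorname{cut}(T)=\widetilde O(n\Delta\gamma2^{-k}).\tag{13}$$

For $k=0$, this follows from $\omega\le\gamma\Delta$.

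For every $a$ and every node $A$, call $\zeta_{a,A}=(\varphi_a)_A$ a *feature* if it is nonzero. Put

$$r_{a,A}=\frac1{\gamma+E_a+\operatorname{cut}(A)},\qquad\nu_T=6D^4\Big(1+\frac{\operatorname{cut}(T)}\gamma\Big),$$

$$Q_0=\frac I{\omega+\mu}+\sum_{a,A}r_{a,A}\,\zeta_{a,A}\zeta_{a,A}^\top .$$

Each device lies in $U_a\cap A$ for only $\widetilde O(1)$ pairs $(a,A)$.

**Property 1.** We have $\|\zeta_{a,A}\|_S^2\le E_a+\operatorname{cut}(A)$ and $S\preceq2(\omega+\mu)I$. By (12), $Q_0\preceq\beta S^{-1}$ for some $1\le\beta=\widetilde O(1)$. Set $Q=Q_0/\beta$.

At the root, $r_{a,V}\ge1/(E_a(1+\gamma R))$. Lemma 8(a) and $S^{-1}=M^{-1}+I/(2L)$ give $S^{-1}\preceq\widetilde O(1+\gamma R)\,Q_0$. The identity term alone gives $S^{-1}\preceq3(L/\mu)Q_0$.

**Property 2.** Consider the terms of $\|v_T\|_{Q_0}^2$. A node $A$ in the subtree of $T$ contributes the same terms as in $\|v\|_{Q_0}^2$. A node disjoint from $T$ contributes nothing. An ancestor $A$ contributes

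$$r_{a,A}\|\zeta_{a,T}^\top v\|^2\le\Big(1+\frac{\operatorname{cut}(T)}\gamma\Big)r_{a,T}\|\zeta_{a,T}^\top v\|^2 .$$

Assign the identity terms to the leaves. Then $\|v_T\|_{Q_0}^2$ is at most $D(1+\operatorname{cut}(T)/\gamma)$ times the part of $\|v\|_{Q_0}^2$ assigned to the subtree of $T$. Each term belongs to at most $D$ subtrees, and (5) follows.

**Property 3.** Each feature $\zeta$ has a *record* of at most $D+1$ vectors. It holds the current value of $\zeta^\top y$ and its values at the starts of the open visits. The schedule is public, so the holder of a record can save and discard these copies without communication. Device $i$ keeps the same history of $y_i$.

Given the records of all features that are nonzero at $i$, device $i$ knows $\Psi$ as a function of $y_i$, up to a constant. It can make its step and update these records.

Give $\zeta_{a,A}$ the level $\min\{\text{scale of }a,\ \text{level of }A\}$ and a home in $U_a\cap A$. If this level is $k$, then $U_a\cap A$ has diameter $\widetilde O(2^k)$ and is a union of nodes of level $k$. Give each node $T$ a host device in $T$. We maintain the following rule.

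> When the innermost open visit is to a node $T$ of level $k$, the records of level at least $k$ with $T\subseteq U_a\cap A$ are at the host of $T$. All other records are at home.

On entering $T$, the required records of level $k$ come from their homes. Those of higher level come from the host of the parent, and there are none if the parent is the root. On leaving $T$, the moves are reversed. Only $\widetilde O(1)$ records move, so we can take $m_T=\widetilde O(\min\{2^k,n\})$.

We have $\nu_T\le12D^4\operatorname{cut}(T)/\gamma$ except at the at most $D$ nodes equal to $V$ as sets. By (13), $\sum_T\nu_Tm_T=\widetilde O(n\Delta)$. One depth-first traversal under the same rule initializes the records, and a second computes $Qy$.

To multiply by $S$, it suffices to solve a system with matrix $2LI+M$. Apply Lemma 8(a,b), which do not involve $L$, with $\mu+2L$ in place of $\mu$. Together with (12), this gives a preconditioner with relative condition number $\widetilde O(1)$. It is applied by summing and broadcasting along spanning trees of the sets $U_a$, which costs $\widetilde O(n)$ messages. Preconditioned Richardson iteration then has the stated cost.

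**Property 4.** The bound on the leaf rates is (13) with $k=0$. Also, $Q_{ii}\le3/(2\mu)$ and $Q_{ii}\le1/(\omega+\mu)+\widetilde O(1/\gamma)$. Both $\omega$ and $\gamma$ are at least $\min\{\lambda,L\}$, which gives the bound on $LQ_{ii}$. ∎

### C.4. The leaf step

In the variable $\eta=y_i-s_i$, a leaf minimizes

$$h_i^*(\eta)+\langle b,\eta\rangle+\tfrac\tau2\|\eta\|^2,\qquad\tau=DQ_{ii}-\tfrac1{2L},$$

where $b$ is in its memory. The minimizer is $\eta^+=\nabla h_i(x^+)$, where $x^+=-b-\tau\eta^+$ minimizes $\frac12\|x+b\|^2+\tau h_i(x)$. Since $\tau>-\frac1{2L}$, this last function is strongly convex, with condition number at most $\kappa_i=2+DLQ_{ii}$.

Run accelerated gradient descent [11] on it from $-b-\tau\eta$, where $\eta$ is the current value. The initial distance to $x^+$ is $|\tau|\,\|\eta-\eta^+\|$.

The leaf suboptimality at $\eta$ is at least $\frac12(\tau+1/L)\|\eta-\eta^+\|^2$. At $\nabla h_i(x)$, it is at most $\frac12(L+|\tau|L^2)\|x-x^+\|^2$, by the duality of Bregman divergences. So reducing the distance by a factor $\vartheta$ multiplies the suboptimality by at most $3L^2\tau^2\vartheta^2$.

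Thus $O(\sqrt{\kappa_i}\log\kappa_i)$ gradients halve the suboptimality, as Algorithm 1 requires. Every operation obeys Assumption 3.

### C.5. The outer loop

Rescale so that $\mu=1$. Write $\mathrm{poly}$ for quantities bounded by a fixed polynomial in $n$, $L$ and $1+\lambda$. Let $H=Q^{-1}$, so that $S\preceq H\preceq\sigma S$.

**Equivalence with (2).** Put $\eta^*_i=\nabla h_i(x_i^*)$, so that $\eta^*=-Mx^*$. Let $z^*=x^*-\eta^*/(2L)$. Then $z_i^*\in\partial\psi_i(\eta_i^*)$ and $Sz^*=-\eta^*$. Hence $z^*$ minimizes $P$, and $x^*=z^*-Sz^*/(2L)$. Moreover, $\|z^*\|\le\mathrm{poly}\,\|x^*\|$ and $\|\nabla h_i(0)\|\le\mathrm{poly}\,\|z^*\|$.

**An exact step.** Let

$$\hat z=\arg\min_u\Big\{\sum_i\psi_i^*(u_i)+\langle Sw,u\rangle+\tfrac12\|u-w\|_H^2\Big\},\qquad\hat v=z+\frac{\hat z-z}\alpha,$$

and define

$$\mathcal V(z,v)=P(z)-P(z^*)+\tfrac{\alpha^2}2\|v-z^*\|_H^2 .$$

With $G=w-\hat z$, the proximal gradient inequality reads

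$$P(u)\ge P(\hat z)+\langle G,H(u-w)\rangle+\tfrac12\|G\|_H^2+\tfrac{\alpha^2}2\|u-w\|_H^2 .$$

Combine the cases $u=z$ and $u=z^*$ with weights $1-\alpha$ and $\alpha$. We have $\alpha(\hat v-z^*)=m-G$, where

$$m=w-(1-\alpha)z-\alpha z^*=\alpha\big[\alpha(w-z^*)+(1-\alpha)(v-z^*)\big].$$

Convexity of $\|\cdot\|_H^2$ now gives $\mathcal V(\hat z,\hat v)\le(1-\alpha)\mathcal V(z,v)$.

**The computed step.** The function $\Phi$ in Algorithm 2 is the dual of the problem defining $\hat z$, with $s$ in place of $Sw$. Its minimizer $y^*$ gives the primal minimizer $w-Qy^*$. Replacing $Sw$ by $s$ moves that minimizer by at most $\frac32\|s-Sw\|$.

The function $\Phi$ is 1-strongly convex in $\|\cdot\|_Q$. At the starting point $y$, it has a subgradient with entries $-\nabla h_i(0)/(2L)-w_i+(Qy)_i$. So its initial gap is at most $\mathrm{poly}\,(\|w\|^2+\|z^*\|^2)$. Lemma 7 gives

$$\mathbb E\|z^+-\hat z\|^2\le\delta\,\mathrm{poly}\,(\|w\|^2+\|z^*\|^2)\le\delta\,\mathrm{poly}\,(\mathcal V+\|z^*\|^2).$$

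Since $P$ is convex and $4L$-smooth, $\sqrt{P-P(z^*)}$ is $\sqrt{2L}$-Lipschitz. Using $z^+$ in place of $\hat z$ therefore changes $\sqrt{\mathcal V}$ by at most $\mathrm{poly}\,\|z^+-\hat z\|$. Young's inequality yields

$$\mathbb E\,\mathcal V_{\rm next}\le(1-\alpha/2)\,\mathcal V+\delta\,\mathrm{poly}\,(\mathcal V+\|z^*\|^2).$$

Initially $\mathcal V\le\mathrm{poly}\,\|z^*\|^2$. With $\delta=\varepsilon/\mathrm{poly}$, the output is an $\varepsilon$-solution after $O(\alpha^{-1}\log(\mathrm{poly}/\varepsilon))=\widetilde O(N)$ iterations.

Each iteration visits $T$ an expected $\widetilde O(\nu_T)$ times. Properties 3 and 4, together with C.4, give both bounds of Theorem 4. ∎

**The deterministic bound in Table 1.** Take $Q=I/(2\omega+\mu)$ instead. Then (4) separates over the devices and is solved by repeated leaf steps, and $\sigma=O(1+\omega/\mu)$. This deterministic method uses $\widetilde O(n\Delta\sqrt{1+\omega/\mu})$ messages.

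### C.6. Proof of Corollary 5

(a) On a vertex-transitive graph, every $R_i$ equals $\frac1n\operatorname{tr}M^{-1}$. Apply Theorems 1(a) and 4.

(b) Take a connected set of $k$ devices containing $i$. Comparing $x_i$ with the entry of smallest absolute value on this set gives

$$x_i^2\le2\|x\|^2/k+2k\|x\|_W^2.$$

Hence $R_i\le2\max\{1/(k\mu),\,k/\lambda\}$. For $\lambda\ge\mu$, choose $k=\min\{n,\lceil\sqrt{\lambda/\mu}\rceil\}$. For $\lambda<\mu$, use $R\le1/\mu$. In both cases

$$R\le C\Big(\frac1{n\mu}+\frac1{\sqrt{\lambda\mu}}\Big),$$

so $N\le CN_0$. Apply Theorems 1(b) and 4.

(c) We have $M^{-1}\preceq\mathbf 1\mathbf 1^\top/(n\mu)+W^+/\lambda$, and $W^+_{ii}$ is at most the largest effective resistance in the graph. That resistance is $O(1)$ on expanders and $O(\log n)$ on these grids [5]. So $\gamma R\le\lambda/(n\mu)+O(\log n)$, and Theorem 4 applies. ∎
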